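# Discrete Choice, Adaptivity, and Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much interaction is needed to learn a *Random Utility Model* (RUM) on $n$ items. An algorithm offers slates of items to random users, in rounds, and must then predict the choice distribution of every slate to within a constant error. Chierichetti, Kumar, and Tomkins asked how much adaptivity can help in this task, and left open the relative power of their exact and sampling oracles.

We prove that learning in $R$ rounds requires $\exp(\tilde\Omega(n^{2/(5R-1)}))$ queries, even with slates of any size and exact choice probabilities. Hence any learner with a quasi-polynomial number of queries needs $\Omega(\log n/\log\log n)$ rounds. Up to this order of rounds, each additional round can help essentially as much as is possible: there are classes of RUMs that need $e^{\Omega(K)}$ observed choices in $R$ rounds, but only $K\operatorname{polylog} n$ in $R+1$ rounds. We also prove that the two oracles are quasi-polynomially equivalent for learning general RUMs: $Q$ exact queries can be replaced by $Q^{O(\log^2 n)}$ observed choices, with no additional rounds.

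## 1 Introduction

A discrete choice model specifies, for every *slate* $T\subseteq[n]$, the probability that a user offered $T$ selects each of its items. An experimenter learns such a model by offering slates and recording the choices. Many slates can be tested in parallel, but revising an experiment in light of its results takes time. The number of *rounds* is therefore a resource distinct from the number of queries.

**Random utility models.** In a RUM, each user draws a ranking of $[n]$ from an unknown distribution and selects the highest-ranked item of the slate. Chierichetti, Kumar, and Tomkins [6] posed the problem of reconstructing all the choice distributions of a RUM from queries. They considered a Max-Sample oracle, which returns one choice, and a Max-Dist oracle, which returns the exact choice distribution. They showed that $\Omega(2^n)$ queries are needed for exponentially small error. They closed by asking about the power of the two oracles, and about the value of adaptivity when only an approximation is required.

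At constant error, a RUM has a description of $\tilde O(n^2)$ bits [7], and it can be learned in one round with $\exp(\tilde O(\sqrt n))$ queries [5]. These results leave open the possibility that a few rounds of polynomial size suffice. We rule this out.

### 1.1 Our contributions

**A lower bound for every number of rounds.** Any $R$-round algorithm that learns general RUMs to error $0.4$ needs
$$\exp\left(\Omega\left(\frac{n^{2/(5R-1)}}{\log^3 n}\right)\right)$$
Max-Sample queries (Corollary 6.1). The same holds for Max-Dist with $\log^5 n$ in the denominator. For $R=1$ the exponent $1/2$ matches the algorithm of [5]. The bound is unconditional, and it does not restrict the slate size, the running time, or the form of the output. In the hard instances, 99% of the users have independent utilities.

**A round hierarchy with the largest possible gap.** A Max-Sample algorithm with $q$ queries can always be made non-adaptive with $n^q$ queries. We show that a single round can account for essentially all of this gap (Theorem 6.1). For each $R$ up to order $\log n/\log\log n$, and each $K$ in a wide range, we construct a class of RUMs whose query complexity is exponential in $K$ with $1,2,\dots,R$ rounds. With $R+1$ rounds it drops to $O(K\log^5 n)$.

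**Exact queries versus samples.** An exact answer may reveal a great deal in its low-order digits, so lower bounds for sampling do not ordinarily apply to it. We show that mixing in a small population of randomly weighted users makes those digits useless (Theorem 5.1). Thus the logarithms of the query complexities of learning general RUMs under the two oracles agree within a factor $O(\log^2 n)$, up to an arbitrarily small constant loss in accuracy and confidence. This holds for every number of rounds, and also for fully adaptive algorithms.

We do not determine the query complexity of fully adaptive learning.

### 1.2 Related work

The closest work is that of Chierichetti et al. [5], who showed that slates of size $\Theta(\sqrt n)$ are necessary and sufficient to predict all choice probabilities to constant error. Their lower bound concerns the size of the queried slates, whereas ours allows arbitrary slates. For multinomial logits, adaptivity reduces the number of samples from $\tilde\Theta(n^2)$ to $\Theta(n\log n)$ [4]. We know of no published lower bound for RUMs that applies to an arbitrary fixed number of rounds and is superpolynomial at constant error.

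The probability that a fixed item loses is a coverage function of its competitors. Sketching and learning such functions were studied in [1, 10]. Diakonikolas, Kane, and Ren [9] broke the analogous $2^{\sqrt n}$ barrier for agnostically learning disjunctions with statistical queries.

Several of our tools are borrowed. Revealing one hidden layer per round is a standard strategy for adaptivity lower bounds; see, e.g., Balkanski and Singer [2]. Constructing moment-matching distributions by duality is also standard [11, 17], and Dagan and Feldman [8] used moment matching against non-interactive statistical query algorithms. Our task is to nest such constructions many times while keeping all probabilities nonnegative and paying only a fixed factor per layer.

Section 5 uses the probabilistic polynomial for OR [3, 14], which rests on Valiant–Vazirani isolation [15]. Isolating one member of a small family by low-order marginals is in the spirit of [16]. Perturbing a single slate, and exchanging adjacent items, appear in Lemmas 3.1 and 6.1 of [6].

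## 2 Preliminaries

### 2.1 Notation

We write $\log$ for the binary logarithm, and set $L=\lceil\log n\rceil+1$. A RUM is a distribution $D$ over rankings of $[n]$. For a nonempty $T\subseteq[n]$, we let $D_T$ be the distribution of the highest-ranked item of $T$. The *distance* between two choice models is $\max_T|D_T-D'_T|_{\rm tv}$.

The point mass at $\theta$ is $\operatorname{pt}(\theta)$, the all-ones vector is $\mathbf 1$, and the indicator vector of a set $H$ is $\mathbf 1_H$.

We use two classical inequalities.

- *Markov's inequality.* If $g$ is a univariate polynomial of degree at most $K$, then $\max_{[0,1]}|g'|\le 2K^2\max_{[0,1]}|g|$.
- *Hypercontractivity* [13, Theorem 9.22]. If $P$ is a polynomial of degree at most $k$ in independent uniform bits, then $\|P\|_2\le e^k\|P\|_1$.

### 2.2 Query models

On input $T$, the Max-Sample oracle returns a fresh sample from $D_T$, and the Max-Dist oracle returns $D_T$. An *$R$-round algorithm* submits $R$ batches of queries. Each batch may depend on the algorithm's coins and on the answers to earlier batches.

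An algorithm *$\epsilon$-learns* a class of RUMs if, for every $D$ in the class, with probability at least $2/3$ it outputs a table $(\tilde D_T)_T$ at distance at most $\epsilon$ from $D$.

**Observation 2.1.** *An algorithm with $q$ Max-Sample queries can be simulated in one round with at most $n^q$ such queries.*

*Proof.* Fix the coins, and query the slate at every internal node of the resulting decision tree. ■

### 2.3 RUMs from random sets

Let $m<n$, and let $X\subseteq[m]$ be a random set of *active* items. Rank the active items first in increasing order, then item $n$, and then all other items in increasing order. This defines a RUM. For $T\subseteq[m]$, put
$$f(T)=\Pr[X\cap T=\varnothing],$$
which is the probability that $n$ wins in $T\cup\{n\}$.

If the items are active independently, this is a random consideration set model [12]. It then has independent utilities: item $n$ has utility $0$, and item $i<n$ has utility $n-i$ if it is active and $-i$ otherwise.

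**Observation 2.2.** *Let $D,D'$ be RUMs of this form, with functions $f,f'$. For a slate $T$, let $T_l$ consist of the $l$ smallest elements of $T\cap[m]$. Then*
$$|D_T-D'_T|_{\rm tv}\le\sum_{l=1}^{|T\cap[m]|}|f(T_l)-f'(T_l)|.$$

*Proof.* The $l$th element is the first active one with probability $f(T_{l-1})-f(T_l)$. With the remaining probability $f(T\cap[m])$, no element is active and the winner is determined by $T$. The claim follows from the triangle inequality. ■

## 3 A lower bound for bounded rounds

Our instances hide a bit $b$ behind a chain of secret sets $H_1\subseteq\dots\subseteq H_R$ of *colors*. Each item has several colors. An item with a color in $H_j$ becomes active at an additional rate $W_j$, where $W_1\gg\dots\gg W_R$.

Consider an algorithm that does not yet know $H_j$. If it offers a large slate, that slate almost surely contains an item activated by $H_j$, which hides the deeper layers. If it offers a small slate, it effectively sees only the low-order moments of the rates. We will make these moments independent of the deeper layers by adding a small population of decoy users.

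Throughout Sections 3 and 4, $C$ is a sufficiently large absolute constant, and the positive integers $R,K$ satisfy
$$C\log^2 n\ \le\ K\ \le\ \frac{n^{2/(5R-1)}}{C\log^3 n}.\tag{3.1}$$
In particular, $R\le L\le K$. Set
$$\delta=\frac1{200R},\qquad \gamma=\frac1{200LR},\qquad d=\frac{32LK}{\gamma}=6400L^2RK,\qquad m=d\left\lfloor\frac{n-1}{d}\right\rfloor.$$
Since $(5R-1)/2\ge2$, condition (3.1) gives $m\ge n/2$ and $m\ge1000d^2$.

### 3.1 Erasing moments with few users

For compactly supported probability measures, write $\mu\equiv\mu'$ if they give the same expectation to every polynomial of degree at most $K$. This relation is preserved when the same affine map is applied to both measures.

**Lemma 3.1.** *Let $p\ge1$ be an integer, let $a>0$, and let $M=56aK^2\sqrt p/\delta$. There is a probability measure $\bar\nu$ on $[0,M]^p$ with the following property. For every probability measure $\mu$ on $[0,a]^p$, there is a probability measure $\Gamma$ on $[0,M]^p$ such that*
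$$(1-\delta)\mu+\delta\Gamma\equiv\bar\nu.$$
*Moreover, $\Gamma$ can be chosen to depend only on the $\equiv$-class of $\mu$.*

*Proof.* By scaling, assume that $M=1$.

We first treat one variable. If $g(s)=\sum_{k=0}^Kg_ks^k$, then repeated use of Markov's inequality gives $|g_k|\le(2K^2)^k\max_{[0,1]}|g|$. By the Hahn–Banach and Riesz theorems, the functional $g\mapsto g_k$ is integration against a signed measure $\rho_k$ on $[0,1]$ of total variation at most $(2K^2)^k$. The measure $\sum_{k=1}^K(4K^2)^{-k}|\rho_k|$ has mass less than $1$, so some probability measure $\sigma$ on $[0,1]$ dominates it. Therefore
$$|g_k|\le(4K^2)^k\,\mathbb E_{s\sim\sigma}|g(s)|\qquad(1\le k\le K).\tag{3.2}$$

Next, let $P$ have degree at most $k$ on $[0,1]^p$, and take norms under the uniform measure. The orthonormal Legendre polynomial of degree $l$ on $[0,1]$ is bounded by $\sqrt{2l+1}\le3^{l/2}$. At most $(2p)^k$ products of these polynomials have total degree at most $k$. By Cauchy–Schwarz, $\|P\|_\infty\le(6p)^{k/2}\|P\|_2$.

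If we truncate the binary expansion of each variable, $P$ becomes a polynomial of degree at most $k$ in uniform bits. Hypercontractivity and a passage to the limit give $\|P\|_2\le e^k\|P\|_1$. Since $e\sqrt6<7$,
$$\|P\|_\infty\le(7\sqrt p)^k\|P\|_1.\tag{3.3}$$

Let $\Lambda$ be the law of $sv$, where $s\sim\sigma$ and $v$ is independent and uniform in $[0,1]^p$. Write a polynomial of degree at most $K$ as a sum $P=\sum_kP_k$ of homogeneous parts. Apply (3.2) to $s\mapsto P(sv)$ and average over $v$. This gives $\|P_k\|_1\le(4K^2)^k\,\mathbb E_\Lambda|P|$ for $k\ge1$. By homogeneity and (3.3), every $\theta\in[0,a]^p$ satisfies
$$|P(\theta)-P(0)|\le\sum_{k=1}^K(28aK^2\sqrt p)^k\,\mathbb E_\Lambda|P|=\sum_{k=1}^K\left(\frac\delta2\right)^k\mathbb E_\Lambda|P|\le\delta\,\mathbb E_\Lambda|P|.$$

Thus $P\mapsto\mathbb E_\mu P-P(0)$ is a linear functional of norm at most $\delta$ on a subspace of $L^1(\Lambda)$. By Hahn–Banach, there is a measurable $h$ with $|h|\le1$ such that
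$$\mathbb E_\mu P-P(0)=\delta\,\mathbb E_\Lambda[hP]\qquad\text{whenever }\deg P\le K.$$
The functional depends only on the class of $\mu$, and we fix one $h$ for each class. Taking $P=1$ shows that $\mathbb E_\Lambda h=0$. Hence $\Gamma=(1-(1-\delta)h)\Lambda$ is a probability measure, and
$$(1-\delta)\mathbb E_\mu P+\delta\,\mathbb E_\Gamma P=(1-\delta)P(0)+\delta\,\mathbb E_\Lambda P.$$
We may therefore take $\bar\nu=(1-\delta)\operatorname{pt}(0)+\delta\Lambda$. ■

### 3.2 Coloring the items

The cost of Lemma 3.1 grows with the dimension. We therefore describe the rates of all $m$ items using only $d$ parameters, one for each color.

Split $[m]$ into $d$ groups of size $m/d$. Each item will have a list of $L$ colors from $[d]$, with repetitions allowed. Its *primary* color is the index of its group, and the other $L-1$ entries are its *secondary* colors.

**Lemma 3.2.** *The secondary colors can be chosen so that the following hold for all $H\subseteq[d]$.*

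*(a) If $|H|\le d/2$, then at most $d$ items have all their colors in $H$.*

*(b) If $|H|\le d/(100L)$, then in each group at most $m/(50d)$ secondary entries belong to $H$.*

*Proof.* Choose the entries independently and uniformly.

For (a), fix $H$. Each item has all its colors in $H$ with probability at most $2^{-(L-1)}\le1/m$. So $d$ items do so with probability at most $\binom md m^{-d}\le1/d!$.

For (b), fix $H$ and a group. The count is binomial with mean at most $m/(100d)$. By the Chernoff bound, it exceeds $m/(50d)$ with probability at most $e^{-m/(300d)}\le e^{-3d}$.

The total failure probability is at most $2^d/d!+d2^de^{-3d}<1$. ■

Fix such a coloring, which is known to the algorithm. For $T\subseteq[m]$, let $u_\kappa(T)$ count the occurrences of color $\kappa$ in the lists of the items of $T$. Write $u(T)=(u_\kappa(T))_{\kappa\in[d]}$ and $u_H(T)=\sum_{\kappa\in H}u_\kappa(T)$. Note that $u_{[d]}(T)=L|T|$.

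**Lemma 3.3.** *Let $B$ contain each color independently with probability $\gamma$. If $T\subseteq[m]$ and $|T|\ge2d$, then $\Pr[u_B(T)<\gamma|T|/4]\le e^{-K}$.*

*Proof.* Call $\kappa$ *heavy* if $u_\kappa(T)>2L|T|/d$, and *light* otherwise. At most $d/2$ colors are heavy. By Lemma 3.2(a), at least $|T|-d\ge|T|/2$ items of $T$ have a light color.

The contribution of the light colors to $u_B(T)$ is thus a sum of independent variables in $[0,2L|T|/d]$, with mean at least $\gamma|T|/2$. By the Chernoff bound, it falls below half its mean with probability at most $\exp(-\gamma d/(32L))=e^{-K}$. ■

A probability measure $\mu$ on $\mathbb R_{\ge0}^d$ now defines a RUM $D[\mu]$ as in Section 2.3. Draw $\theta\sim\mu$, and then make each $i\in[m]$ active independently with probability $1-e^{-\langle\theta,u(\{i\})\rangle}$. The associated function is
$$f_\mu(T)=\mathbb E_{\theta\sim\mu}\,e^{-\langle\theta,u(T)\rangle}.$$

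### 3.3 The hard instances

Put $a_{R+1}=5/(Lm)$. Let $p_R=1$, and let $p_j=d$ for $j<R$. For $j=R,\dots,1$, define
$$M_j=\frac{56a_{j+1}K^2\sqrt{p_j}}{\delta},\qquad W_j=\frac{12LM_j}{\gamma},\qquad a_j=M_j+W_j.$$
These quantities decrease with $j$. Since $R\le L$, we have
$$M_R=O(K^2/m),\qquad M_j/M_{j+1}=O(L^{11/2}K^{5/2}),\qquad Ld/K=O(L^4).$$
Hence, for an absolute constant $C'\ge1$,
$$\frac{15LdM_1}{K}\le\frac{(C')^RL^{(11R-3)/2}K^{(5R-1)/2}}{m}\le\frac{(C'L^3K)^{(5R-1)/2}}{m}\le1,\tag{3.4}$$
where the last step uses (3.1).

A *key* $(H,b)$ consists of a chain $\varnothing=H_0\subseteq H_1\subseteq\dots\subseteq H_R\subseteq[d]$ and a bit $b$. Given a key, let $\mu_{R+1}=\operatorname{pt}(ba_{R+1}\mathbf 1)$. For $j=R,\dots,1$, construct a probability measure $\mu_j$ on $[0,a_j]^d$ in two steps.

1. Apply Lemma 3.1 with $a=a_{j+1}$ and $p=p_j$, obtaining
$$\nu_j=(1-\delta)\mu_{j+1}+\delta\Gamma_j\equiv\bar\nu_j.$$
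For $j=R$, the lemma is applied in one dimension and the resulting measures are mapped into $\mathbb R^d$ by $t\mapsto t\mathbf 1$. In all cases, $\nu_j$ and $\bar\nu_j$ are supported on $[0,M_j]^d$, and $\bar\nu_j$ does not depend on the key.
2. Let $\mu_j$ be the translate of $\nu_j$ by $W_j\mathbf 1_{H_j}$.

The hard instance is $D^{H,b}=D[\mu_1]$.

The measure $\mu_1$ places mass at least $(1-\delta)^R\ge199/200$ on the point
$$\theta^{H,b}=\sum_{j=1}^RW_j\mathbf 1_{H_j}+ba_{R+1}\mathbf 1.$$
So $D^{H,b}$ is within distance $1/200$ of the independent-utility model $G^{H,b}=D[\operatorname{pt}(\theta^{H,b})]$.

Call a key *admissible* if $|H_R|\le d/(100L)$. Let $S$ be the set of items of $[m]$ with no color in $H_R$, and let $S^+=S\cup\{n\}$. For an admissible key, Lemma 3.2(b) gives $|S|\ge0.99\cdot0.98\,m\ge0.97m$. Therefore
$$G^{H,b}_{S^+}(n)=e^{-5b|S|/m}\ \begin{cases}=1&\text{if }b=0,\\ \le0.01&\text{if }b=1.\end{cases}\tag{3.5}$$

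A *random key* has $b$ uniform and $H_j=B_1\cup\dots\cup B_j$, where each $B_j$ contains each color with probability $\gamma$, and all choices are independent. Then $|H_R|$ is binomial with mean at most $d/(200L)$. So a random key is admissible with probability at least $1-e^{-d/(600L)}\ge0.99$.

### 3.4 One layer per round

For $i<R$, the measure $\mu_{i+1}$ is $\equiv$-equivalent to the translate of $\bar\nu_{i+1}$ by $W_{i+1}\mathbf 1_{H_{i+1}}$. By the last sentence of Lemma 3.1, *$\Gamma_i$ depends on the key only through $H_{i+1}$.*

For $j\in[R]$, let $\mu^{(j)}$ be the measure obtained in place of $\mu_1$ when we replace $\nu_j$ by $\bar\nu_j$ and finish the construction with the same $\Gamma_{j-1},\dots,\Gamma_1$. By the preceding remark, $\mu^{(j)}$ depends only on $H_1,\dots,H_j$.

**Lemma 3.4.** *For a random key, every $j\in[R]$, and every $T\subseteq[m]$,*
$$\mathbb E\left[\,|f_{\mu_1}(T)-f_{\mu^{(j)}}(T)|\ \middle|\ B_1,\dots,B_{j-1}\right]\le2e^{-K}.$$

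*Proof.* The terms involving $\Gamma_1,\dots,\Gamma_{j-1}$ cancel, so
$$f_{\mu_1}(T)-f_{\mu^{(j)}}(T)=(1-\delta)^{j-1}e^{-\sum_{i\le j}W_iu_{H_i}(T)}\left(f_{\nu_j}(T)-f_{\bar\nu_j}(T)\right).$$

Let $z=M_jL|T|$. On the supports of $\nu_j$ and $\bar\nu_j$, we have $0\le\langle\theta,u(T)\rangle\le z$. On $[0,z]$, the difference between $e^{-x}$ and its Taylor polynomial of degree $K-1$ has a fixed sign, and its absolute value is at most $z^K/K!$. Since $\nu_j\equiv\bar\nu_j$ and $B_j\subseteq H_j$,
$$|f_{\mu_1}(T)-f_{\mu^{(j)}}(T)|\le e^{-W_ju_{B_j}(T)}\,\frac{z^K}{K!}.\tag{3.6}$$

If $|T|<2d$, then $z\le2K/15$ by (3.4). The right side of (3.6) is then at most $(ez/K)^K\le(2e/15)^K\le e^{-K}$.

If $|T|\ge2d$, then by Lemma 3.3 we have $W_ju_{B_j}(T)\ge W_j\gamma|T|/4=3z$, except with probability $e^{-K}$. When this holds, the right side of (3.6) is at most
$$3^{-K}\cdot e^{-3z}\frac{(3z)^K}{K!}\le3^{-K}.$$
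On the exceptional event, the left side of (3.6) is at most $1$. ■

**Theorem 3.1.** *Draw a random key, and run an $R$-round algorithm with at most $e^{K/2}$ Max-Sample queries on $D^{H,b}$. Let $\tilde D$ be its output. The probability that the key is admissible and*
$$|\tilde D_{S^+}(n)-D^{H,b}_{S^+}(n)|\le0.45$$
*is at most $0.51$.*

*Proof.* Let $\tilde b=0$ if $\tilde D_{S^+}(n)>1/2$, and let $\tilde b=1$ otherwise. This is a function of $H$ and the output. Since $D^{H,b}$ is within distance $1/200$ of $G^{H,b}$, (3.5) shows that the event in the statement implies $\tilde b=b$.

Consider an *ideal* run, in which the queries of round $j$ are answered by $D[\mu^{(j)}]$. None of these models depends on $b$. So in the ideal run, $\Pr[\tilde b=b]=1/2$.

Couple the real and ideal runs using the same key and coins. While their transcripts agree, couple the next pair of answers optimally. The probability that the runs diverge is at most
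$$\mathbb E\ \sum_{j=1}^R\ \sum_{T\text{ queried in round }j\text{ of the ideal run}}\left|D[\mu_1]_T-D[\mu^{(j)}]_T\right|_{\rm tv},$$
where repeated queries are counted with multiplicity.

In the ideal run, the answers before round $j$ depend on the key only through $B_1,\dots,B_{j-1}$. Given these sets, the slates of round $j$ are therefore independent of $(B_j,\dots,B_R,b)$. By Observation 2.2 and Lemma 3.4, each query contributes at most $2ne^{-K}$ in expectation. The runs thus diverge with probability at most $2ne^{-K/2}\le0.01$. ■

## 4 An algorithm with one more round

Let $\mathcal F=\mathcal F_{n,R,K}$ be the class of all RUMs within distance $1/100$ of $G^{H,b}$ for some admissible key. This class contains every $D^{H,b}$ with an admissible key. We show that it is easy to learn in $R+1$ rounds.

**Theorem 4.1.** *The class $\mathcal F$ can be $0.01$-learned in $R+1$ rounds with $O(K\log^5n)$ Max-Sample queries.*

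*Proof.* Let $D$ be within distance $1/100$ of $G^{H,b}$, where the key is admissible. We recover $H_j$ in round $j$, assuming that $H_{j-1}$ is known.

For $\kappa\notin H_{j-1}$, let $I_\kappa$ be the set of items of group $\kappa$ with no color in $H_{j-1}$. By Lemma 3.2(b), $|I_\kappa|\ge49m/(50d)$. From (3.4) and the definitions,
$$\frac{105d}{m}\le\frac{105K}{L\delta}\cdot\frac dm=W_R\le W_j\le W_1\le\frac1{40L}.$$
Hence $s_j=\lceil1/W_j\rceil$ satisfies $1\le s_jW_j\le2$ and $s_j\le|I_\kappa|$.

A *test* of $\kappa$ draws a uniformly random subset $T\subseteq I_\kappa$ of size $s_j$, queries $T\cup\{n\}$, and records whether $n$ wins.

If $\kappa\in H_j$, then $\langle\theta^{H,b},u(T)\rangle\ge s_jW_j\ge1$. So $n$ wins with probability at most $e^{-1}+0.01<0.4$.

If $\kappa\notin H_j$, then Lemma 3.2(b) shows that the average of $u_{H_j}(\{i\})$ over $i\in I_\kappa$ is at most $1/49$. The earlier layers contribute nothing on $I_\kappa$. The later layers and the bit $b$ add at most $a_{j+1}$ to each coordinate of $\theta^{H,b}$, and $La_{j+1}\le LM_j=\gamma W_j/12$. Therefore
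$$\mathbb E_T\langle\theta^{H,b},u(T)\rangle\le s_jW_j\left(\frac1{49}+\frac\gamma{12}\right)<0.05.$$
Since $e^{-x}\ge1-x$, item $n$ wins with probability at least $0.94$.

Thus $O(\log n)$ independent tests decide whether $\kappa\in H_j$ with error probability at most $n^{-3}$. All colors are tested in the same round.

After $R$ rounds we know $S$. By (3.5), another $O(\log n)$ queries to $S^+$ determine $b$ with error probability at most $n^{-3}$. The algorithm outputs $G^{H,b}$. It fails with probability at most $(Rd+1)n^{-3}<1/3$, and it makes $O(Rd\log n)=O(K\log^5n)$ queries. ■

## 5 Exact queries versus samples

This section does not depend on the previous two. We show that a Max-Dist algorithm can be simulated from samples, provided that it is run on a slightly contaminated instance.

**Theorem 5.1.** *Let $n,Q\ge2$ and $0<\eta<1$. There is a random RUM $N$, whose law depends only on $n,Q,\eta$, with the following property. For every algorithm $\mathcal A$ with at most $Q$ Max-Dist queries, there is an algorithm $\mathcal B$ with the same number of rounds and $Q^{O(\log^2n)}\eta^{-O(1)}$ Max-Sample queries such that, for every RUM $D$, the following two distributions are within total variation distance $\eta$:*

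- *the output of $\mathcal B$ on $D$;*
- *the output of $\mathcal A$ on $(1-\eta)D+\eta N$, with the randomness of $N$ included.*

The contamination must perturb the answers on any $Q$ slates in every direction, although it is drawn before those slates are known. Let $k=\lceil8L\ln(2Q)\rceil$. We begin with a standard fact [3, 14].

**Lemma 5.1.** *For every set $Y$ of at most $Q$ nonzero vectors in $\{0,1\}^n$, there are sets $E_1,\dots,E_k\subseteq[n]$ such that*
$$\phi(y)=\prod_{t=1}^k\Big(1-\sum_{l\in E_t}y_l\Big)$$
*vanishes on $Y$. Also, $\phi(0)=1$.*

*Proof.* Draw the sets independently. To draw one set, pick $s\in[L]$ uniformly, and include each coordinate independently with probability $2^{-s}$.

Suppose that $y$ has $w\ge1$ ones. For one value of $s$, the number $p=2^{-s}$ satisfies $1/4<wp\le1/2$. Given this value, the set contains exactly one of the ones of $y$ with probability at least $wp(1-wp)\ge1/8$. Hence $\Pr[\phi(y)\ne0]\le e^{-k/(8L)}\le1/(2Q)$, and a union bound finishes the proof. ■

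A *swap* is a triple $\alpha=(X,i,j)$, where $1\le i<j\le n$, $X\subseteq[n]\setminus\{i,j\}$, and $|X|\le k$. There are $J=n^{O(k)}$ swaps. Let $\pi_\alpha$ rank $X$ first, then $i$, then $j$, and then the other items, with both blocks in increasing order. Let $\pi'_\alpha$ be the same ranking with $i$ and $j$ exchanged.

On a slate $T$, the indicator vectors of the winners under $\pi_\alpha$ and $\pi'_\alpha$ differ by
$$v_{\alpha,T}=\mathbb 1[X\cap T=\varnothing]\cdot\mathbb 1[i,j\in T]\cdot(e_i-e_j).$$

A distribution on $T$ is determined by its values on $T\setminus\{\max T\}$. Accordingly, let $V$ be the matrix with a row for each pair $(T,i)$ with $i\in T\setminus\{\max T\}$, a column for each swap, and entries $v_{\alpha,T}(i)$.

**Lemma 5.2.** *Let $\mathcal T$ be a family of at most $Q$ distinct slates, and let $V_{\mathcal T}$ consist of the corresponding rows of $V$. Every eigenvalue of $V_{\mathcal T}V_{\mathcal T}^\top$ is at least*
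$$\lambda=\frac1{nQ(2n+1)^{2k}}.$$

*Proof.* Fix a row $(T,i)$, and put $j=\max T$. Describe a slate $T'$ by the variables $z_l=\mathbb 1[l\notin T']$. The indicator vector $y$ of $T'\triangle T$ has $y_l=z_l$ for $l\in T$, and $y_l=1-z_l$ otherwise.

Lemma 5.1 thus gives a polynomial in $z$ that equals $1$ at $T$ and $0$ at every other slate of $\mathcal T$. Set $z_i=z_j=0$ and expand multilinearly. This yields $\sum_Xc_X\prod_{l\in X}z_l$, where each $X$ has size at most $k$ and avoids $i$ and $j$, and where $\sum_X|c_X|\le(2n+1)^k$. For all $T'\in\mathcal T$,
$$\sum_Xc_X\,v_{(X,i,j),T'}=\mathbb 1[T'=T]\,(e_i-e_j).$$
Indeed, both sides vanish if $T'$ omits $i$ or $j$, and otherwise the substitution $z_i=z_j=0$ is correct.

So $V_{\mathcal T}$ has a right inverse $Z$ with at most $nQ$ columns, each of Euclidean norm at most $(2n+1)^k$. For every vector $x$,
$$\|x\|=\|Z^\top V_{\mathcal T}^\top x\|\le\lambda^{-1/2}\|V_{\mathcal T}^\top x\|.\qquad■$$

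We can now prove Theorem 5.1.

*Proof.* Let $g$ be a standard Gaussian vector indexed by the swaps, and let $\xi=\sqrt{\eta/(16J)}$. Define
$$N^g=\frac1J\sum_\alpha\left[\left(\tfrac12+\xi g_\alpha\right)\operatorname{pt}(\pi_\alpha)+\left(\tfrac12-\xi g_\alpha\right)\operatorname{pt}(\pi'_\alpha)\right].$$
By Chebyshev's inequality, all the weights are nonnegative except with probability $4J\xi^2=\eta/4$. Let $N$ be $N^g$ conditioned on this event.

We first work without the conditioning. For this purpose, extend $\mathcal A$ to all real answers in any way that respects its query and round budgets. We may also assume that it never repeats a slate.

For a table $P=(P_T)_T$ of distributions, let $\operatorname{Run}(P)$ be the transcript of $\mathcal A$ when each slate $T$ receives the answer $(1-\eta)P_T+\eta N^g_T$. The answer in row $(T,i)$ is
$$(1-\eta)P_T(i)+\eta N^0_T(i)+\beta\,(Vg)_{T,i},\qquad\text{where }\beta=\frac{\eta\xi}{J}.\tag{5.1}$$
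We claim that if $P$ is fixed and $|P_T(i)-D_T(i)|\le\tau$ for all $T$ and $i$, then
$$|\operatorname{Run}(P)-\operatorname{Run}(D)|_{\rm tv}\le\frac{\tau\sqrt{nQ}}{2\beta\sqrt\lambda}.\tag{5.2}$$

To prove this, fix the coins of $\mathcal A$ and reveal the answers one row at a time. Each requested row is determined by the preceding answers. So conditioning on a partial transcript simply conditions $g$ on the corresponding linear equations.

For a complete transcript with slate family $\mathcal T$, order the rows as they were requested. Let $\Sigma=\beta^2V_{\mathcal T}V_{\mathcal T}^\top$, which is positive definite by Lemma 5.2, and let $\Sigma=AA^\top$ be its lower-triangular Cholesky factorization. Let $\Delta$ be the restriction of $(1-\eta)(P-D)$ to these rows.

Given the first $t-1$ answers, the $t$th answer is Gaussian with variance $A_{tt}^2$ in both runs. Its two conditional means differ by $A_{tt}(A^{-1}\Delta)_t$. Both quantities depend only on the first $t$ rows. By the chain rule, the Kullback–Leibler divergence between the two transcripts is
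$$\frac12\,\mathbb E\sum_t(A^{-1}\Delta)_t^2=\frac12\,\mathbb E\left[\Delta^\top\Sigma^{-1}\Delta\right]\le\frac{nQ\tau^2}{2\beta^2\lambda}.$$
Pinsker's inequality now gives (5.2).

Choose $\tau$ so that the right side of (5.2) equals $\eta/4$. Since $k=O(\log n\log Q)$, we have $1/\tau=Q^{O(\log^2n)}\eta^{-O(1)}$.

The algorithm $\mathcal B$ draws $g$ and runs $\mathcal A$. Whenever $\mathcal A$ requests a slate $T$, the algorithm takes $s=\lceil\tau^{-2}\ln(8n2^n/\eta)\rceil$ samples from $D_T$, forms their empirical distribution $\hat D_T$, and answers $(1-\eta)\hat D_T+\eta N^g_T$. This preserves the rounds and uses at most $Qs$ samples.

For the analysis, imagine that $\hat D_T$ was drawn in advance for every slate, independently of $g$. By Hoeffding's inequality and a union bound, all entries of $\hat D$ are within $\tau$ of those of $D$, except with probability $\eta/4$. For every such table, (5.2) allows us to replace $\operatorname{Run}(\hat D)$ by $\operatorname{Run}(D)$ at a cost of $\eta/4$ in total variation. Replacing $N^g$ by $N$ costs another $\eta/4$. ■

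Since $(1-\eta)D+\eta N$ is a RUM within distance $\eta$ of $D$, we obtain the following.

**Corollary 5.1.** *Suppose that all RUMs on $[n]$ can be $\epsilon$-learned with $Q\ge2$ Max-Dist queries. Then they can be learned to error $\epsilon+\eta$, with probability at least $2/3-\eta$, using $Q^{O(\log^2n)}\eta^{-O(1)}$ Max-Sample queries and the same number of rounds.*

Conversely, one Max-Dist query simulates one Max-Sample query.

## 6 The round hierarchy

We now combine the three preceding sections.

**Theorem 6.1.** *There are absolute constants $C,c>0$ such that the following holds. Let $R,K$ be positive integers with $C\log^2n\le K\le n^{2/(5R-1)}/(C\log^3n)$. Then there is a class $\mathcal F$ of RUMs on $[n]$ such that:*

- *$\mathcal F$ can be $0.01$-learned in $R+1$ rounds with $O(K\log^5n)$ Max-Sample queries;*
- *$\mathcal F$ cannot be $0.4$-learned in $R$ rounds with $e^{K/2}$ Max-Sample queries;*
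- *$\mathcal F$ cannot be $0.4$-learned in $R$ rounds with $\exp(cK/\log^2n)$ Max-Dist queries.*

*Proof.* Take $\mathcal F=\mathcal F_{n,R,K}$. The first claim is Theorem 4.1.

A learner violating the second claim would make the event of Theorem 3.1 occur with probability at least $0.99\cdot2/3>0.51$.

Suppose that $\mathcal A$ violates the third claim, and apply Theorem 5.1 with $\eta=1/200$. If $c$ is small enough and $C$ is large enough, the resulting $R$-round algorithm $\mathcal B$ makes at most $e^{K/2}$ queries.

For an admissible key and any RUM $N$, the mixture $(1-\eta)D^{H,b}+\eta N$ is within distance $1/100$ of $G^{H,b}$, so it belongs to $\mathcal F$. Hence $\mathcal B$ approximates $D^{H,b}$ to distance $0.405$ with probability at least $2/3-1/200$. Since $0.99\,(2/3-1/200)>0.51$, this again contradicts Theorem 3.1. ■

By Observation 2.1, the class $\mathcal F$ can be learned in a single round with $\exp(O(K\log^6n))$ queries. So the lower bounds for $\mathcal F$ are tight up to polylogarithmic factors in the exponent.

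Taking the largest permitted $K$ gives the bound for general RUMs.

**Corollary 6.1.** *Suppose that $n^{2/(5R-1)}\ge2C^2\log^5n$. Every $R$-round algorithm that $0.4$-learns all RUMs on $[n]$ makes*
$$\exp\left(\Omega\left(\frac{n^{2/(5R-1)}}{\log^3n}\right)\right)\ \text{Max-Sample queries,}\quad\text{or}\quad\exp\left(\Omega\left(\frac{n^{2/(5R-1)}}{\log^5n}\right)\right)\ \text{Max-Dist queries,}$$
*according to the oracle it uses. In particular, with either oracle, a learner that makes $\exp(\log^{O(1)}n)$ queries needs $\Omega(\log n/\log\log n)$ rounds.*

### 6.1 Coverage functions

For any RUM $D$, the function $T\mapsto1-D_{T\cup\{n\}}(n)$ on subsets of $[n-1]$ is a coverage function with values in $[0,1]$: item $i$ covers the rankings that place it above $n$. One Max-Dist query evaluates this function exactly. Our lower bound uses the learner's output only to estimate the value at $S$, so the same proof gives the following.

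**Corollary 6.2.** *The Max-Dist bounds of Corollary 6.1 also hold for approximating a $[0,1]$-valued coverage function on every set, to additive error $0.4$, from exact value queries.*

## 7 Conclusions

We have shown that learning a RUM with a quasi-polynomial number of queries requires nearly logarithmically many rounds. Each of these rounds can be worth an exponential number of queries, and exact choice probabilities do not remove the need for them.

Two questions remain. The exponent $2/(5R-1)$ is optimal for $R=1$, but we do not know the optimal exponent for larger $R$. We also do not know whether a fully adaptive algorithm can learn every RUM to constant error with a quasi-polynomial number of queries. By Corollary 5.1, the answer to this last question is the same for both oracles.
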